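\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}

\def\E{{\mathbb E}}
\def\F{{\mathbb F}}
\def\A{{\mathcal A}}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\L{{\mathcal L}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Top-K Decoding in Random Subcubes for Time-Optimal Proper Learning of DNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Formulas in disjunctive normal form (DNF) are a basic model of rule-based classifiers. With membership queries, they can be learned under the uniform distribution in polynomial time, but the hypothesis is not a DNF. For proper learning, where the hypothesis must be a DNF, the best known running time on targets of polynomial size has stayed at $n^{O(\log n)}$ since 1990. This paper reduces it to $n^{O(\log\log n)}$ and proves a matching lower bound. First, we show that a relaxation of any short term can be read off as the largest coordinates of a discrete gradient on a random subcube. Second, we use this fact to learn $s$-term DNF to error $\eps$ in time $\poly(n)\,(s/\eps)^{O(\log\log(s/\eps))}$, with a hypothesis of $O(s\log(1/\eps))$ terms. Third, we prove that under the randomized Exponential Time Hypothesis every proper learner needs time $(s/\eps)^{\Omega(\log\log(s/\eps))}$ at $\eps=1/s$, however many terms it may output.
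\end{abstract}

\section{Introduction}

A classifier given as a short list of rules can be read and checked by a person, which is one reason why DNF formulas have been studied since the start of learning theory~\cite{valiant}. Jackson's Harmonic Sieve learns them in polynomial time under the uniform distribution with membership queries~\cite{jackson}. Its output, however, is a threshold of parities, from which the rules cannot be read. A learner that returns a DNF is called \textit{proper}. Whether DNF can be learned properly in polynomial time in Jackson's model, and how much time is needed otherwise, has been an open problem.

The classical proper learner is due to Verbeurgt~\cite{verbeurgt}. For a target with $s$ terms and error $\eps$, it enumerates \textit{all} terms of width $O(\log(s/\eps))$ and solves a covering problem, in time $n^{O(\log(s/\eps))}$. Queries can be used to discard irrelevant variables first, but to our knowledge the logarithmic exponent has not been improved. For the smaller class of decision trees, an exponent $O(\log\log s)$ was obtained at constant error in~\cite{blqt}. That method needs the target to have a variable of large influence. It does not extend to DNF, where all influences can be $O(1/s)$, and its exponent is again logarithmic at $\eps=1/s$.

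We give a proper learner, called TopTerm, that avoids the enumeration. It fixes a random $1/\mathrm{polylog}(s/\eps)$ fraction of the variables, flips each fixed variable in turn, and measures how often the target is then zero. It keeps the $k$ variables with the largest measurements, for each $k$ up to the maximal width. The random subcube fixes enough variables to contain a given short term with substantial probability. It also fixes few enough that the extra variables hardly affect the measurements. We then show that the resulting exponent is optimal.

Our results are the following.

$\bullet$ For an arbitrary Boolean function, we prove that the literals of any \textit{critical} term are separated from the other literals of a random subcube. The probability of this event does not depend on the number of variables.

$\bullet$ We learn $s$-term DNF properly in time $\poly(n)\,(s/\eps)^{O(\log\log(s/\eps))}$, for every $\eps$. The hypothesis has $O(s\log(1/\eps))$ terms, and polynomially many queries suffice.

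$\bullet$ Under the randomized Exponential Time Hypothesis (ETH), we show that the exponent cannot be replaced by $o(\log\log(s/\eps))$. In particular there is no $\poly(n,s,1/\eps)$-time proper learner, and for $s=1/\eps=n$ the complexity is $n^{\Theta(\log\log n)}$.

\section{Related Work}

Earlier work on this problem divides into algorithms and hardness results. Among the algorithms, the Fourier methods~\cite{mansour,jackson} are improper. Efficient proper learners are known for subclasses such as monotone DNF~\cite{valiant}. Decision trees can be learned properly in time $\poly(n)(s/\eps)^{O(\log((\log s)/\eps))}$~\cite{blqt}; see~\cite{open} for the questions left there. Listing candidate terms with queries is also the approach of~\cite{anps}, which handles arbitrary distributions in quasipolynomial time. On the structural side, a DNF of width $w$ is approximated by one with $(w\log(1/\eps))^{O(w)}$ terms~\cite{gmr}, a bound of the same form as the length of our list. That construction starts from the formula, whereas we have only an oracle. Guessing a random superset of a small solution is familiar from parameterized algorithms~\cite{separation}.

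Among the hardness results, proper learning of DNF is NP-hard when the distribution is arbitrary~\cite{abfkp}, even with queries~\cite{feldman}. Superpolynomial ETH lower bounds for decision trees were proved in~\cite{kst}, again with the distribution chosen by the reduction. Under the uniform distribution with queries, the hardness result of~\cite{feldman} applies only to learners whose hypothesis is slightly larger than the target. Our lower bound holds under the uniform distribution, allows queries, and places no limit on the size of the hypothesis.

\section{System Model}

Inputs are uniform on $\{0,1\}^n$, and $\log$ has base two. A \textit{term} $C$ is a set of literals on distinct variables, identified with their conjunction. Its width is $|C|$. An $s$-term DNF is a disjunction of at most $s$ terms. A decision tree with $s$ leaves is an $s$-term DNF.

The learner receives $n$, $s\ge2$ and $\eps\in(0,1/2]$. It may query an unknown $s$-term DNF $f$ at any point. With probability at least $2/3$, it must write down a DNF $h$ such that
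\begin{equation}\label{eq:goal}
\Pr_x[h(x)\ne f(x)]\le\eps.
\end{equation}
Our aim is to minimize the running time.

We measure how far a term is from implying $f$ by its \textit{zero density}
\begin{equation}
z(C)=\Pr_x[f(x)=0\mid C(x)=1].
\end{equation}
It can be estimated by querying random points of $C$, whatever the width of $C$. For a literal $i$ of a term $B$, let $B^i$ be $B$ with that literal negated. The \textit{flip vector} of $B$ is
\begin{equation}
v(B)=\big(z(B^i)\big)_{i\in B}.
\end{equation}
Up to the common offset $z(B)$, it is the discrete gradient of $z$ at $B$. For a vector $v$ indexed by $B$, we write $\Top_k(v)$ for the term formed by the $k$ literals with the largest entries, with ties broken arbitrarily.

An \textit{$\eta$-random term} treats the variables independently. Each one is omitted with probability $1-\eta$, and appears with each of its two signs with probability $\eta/2$.

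\section{Proposed Algorithm}

We begin by identifying the terms that can be recovered from the flip vector of a random term. We then show that such terms suffice to cover a DNF, which gives the learner.

\subsection{Recovery Analysis}

In this subsection $f$ is an arbitrary Boolean function. A term $C$ is \textit{$\theta$-critical} if
\begin{equation}\label{eq:critical}
z(C)\le\theta\quad\text{and}\quad z(C^i)\ge8\theta\ \text{ for all } i\in C.
\end{equation}
The analysis rests on the following standard inequality; see~\cite[Ch.~9]{odonnell}. Here $\hat g(S)$ denotes a Fourier coefficient.

\begin{lemma}\label{lem:hyper}(Hypercontractivity). If $g$ is a $\{0,1\}$-valued function on the cube with mean $\mu$, then for $0\le\rho\le1$,
\begin{equation}
\sum_S\rho^{|S|}\hat g(S)^2\le\mu^{2/(1+\rho)}.
\end{equation}
\end{lemma}

It implies that a set of density at least $e^{-\Lambda}$ keeps its density, up to a small relative error, when much less than a $1/\Lambda$ fraction of the variables is fixed at random. We apply this to the zeros of $f$ in $C$ and in each $C^i$.

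\begin{theorem}\label{thm:sep}(Separation of a Critical Term). Let $w,\Lambda\ge1$ and $\eta=1/(200w\Lambda)$. Let $C$ be $\theta$-critical, with $|C|\le w$ and $\theta\ge e^{-\Lambda}$. With probability at least $\frac12(\eta/2)^w$, an $\eta$-random term $B$ satisfies $C\subseteq B$ and
\begin{equation}\label{eq:sep}
\begin{aligned}
z(B^i)&\ge4\theta&&\text{for all } i\in C,\\
z(B^j)&\le3\theta&&\text{for all } j\in B\setminus C.
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{app:sep}.
\end{IEEEproof}

On this event $C=\Top_{|C|}(v(B))$. The term $B$ has about $\eta n$ extra literals, but the proof bounds the sum of their squared effects, so no factor depending on $n$ is lost.

\subsection{The Proposed TopTerm Algorithm}

The terms of a DNF need not be critical, because other terms may cover almost all of a flipped subcube. We handle this by deleting literals while raising the threshold.

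\begin{lemma}\label{lem:prune}(Relaxation to a Critical Term). Let $\theta_0>0$, $|T|\le w$ and $z(T)\le\theta_0$. Then some $C\subseteq T$ is $\theta$-critical for some $\theta\in[\theta_0,8^w\theta_0]$.
\end{lemma}
\begin{IEEEproof}
Start with $C=T$ and $\theta=\theta_0$. While some $i\in C$ has $z(C^i)<8\theta$, delete $i$ and multiply $\theta$ by $8$. The new zero density is $(z(C)+z(C^i))/2$, so the invariant $z(C)\le\theta$ is kept. The process stops after at most $w$ steps, and then \eqref{eq:critical} holds.
\end{IEEEproof}

Neither $\theta$ nor $|C|$ is known to the learner. It does not need them, since it can keep $\Top_k$ for every $k\le w$. We set
\begin{equation}\label{eq:params}
\begin{aligned}
w&=\lceil\log(8s/\eps)\rceil,& J&=\lceil s\ln(8/\eps)\rceil,\\
\theta_1&=\eps/(12J),& \theta_0&=8^{-w}\theta_1,\\
\Lambda&=\ln(1/\theta_0),& \eta&=1/(200w\Lambda),\\
R&=\lceil2(2/\eta)^w\ln(20s)\rceil,& \zeta&=2^{-w}\theta_0.
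\end{aligned}
\end{equation}
Both $1/\theta_0$ and $1/\zeta$ are polynomial in $s/\eps$. Hence $\Lambda=O(w)$ and $R=w^{O(w)}$. After $R$ rounds, the learner selects $J$ terms from its list by greedy covering, as in~\cite{verbeurgt}. Algorithm~\ref{alg} states the procedure. Its guarantee allows a slightly corrupted oracle.

\begin{theorem}\label{thm:upper}(Upper Bound for Proper Learning). Suppose that the oracle $f$ agrees with an $s$-term DNF $f_0$ on all but a $\zeta$ fraction of the inputs. With probability at least $0.85$, Algorithm~\ref{alg} outputs a DNF $h$ with at most $J$ terms, each of width at most $w$, such that $\Pr[h\ne f_0]\le\eps$. Its running time is
\begin{equation}\label{eq:time}
\poly(n)\cdot(s/\eps)^{O(\log\log(s/\eps))}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{app:upper}.
\end{IEEEproof}

The case $f=f_0$ solves \eqref{eq:goal}. The tolerance to corruption also lets us do the superpolynomial part of the work offline.

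\begin{corollary}(Polynomial Number of Queries). The class of $s$-term DNF is properly learnable in time \eqref{eq:time} with $\poly(n,s,1/\eps)$ membership queries.
\end{corollary}
\begin{IEEEproof}
In time $\poly(n,s,1/\zeta)$ and with probability $0.9$, the Harmonic Sieve~\cite{jackson} returns an efficiently computable function with error at most $\zeta$. Use that function as the oracle in Theorem~\ref{thm:upper}.
\end{IEEEproof}

\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{TopTerm}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Oracle $f$ and the parameters in \eqref{eq:params}
\ENSURE A DNF $h$
\STATE Set $\L=\emptyset$
\FOR{$R$ rounds}
\STATE Draw an $\eta$-random term $B$
\STATE Estimate each entry of $v(B)$ within $\theta_0/3$, giving $\tilde v$
\STATE Add $\Top_k(\tilde v)$ to $\L$ for $k=0,\ldots,\min\{w,|B|\}$
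\ENDFOR
\STATE Estimate $z(C)$ within $\theta_0/3$ for each $C\in\L$, and remove $C$ if the estimate exceeds $2\theta_1$
\STATE Query $\Theta(\eps^{-2}J\log(|\L|+2))$ fresh uniform points
\STATE Set $h=0$
\FOR{$J$ rounds, if $\L\ne\emptyset$}
\STATE Add to $h$ a term of $\L$ that covers the most positive sample points not yet covered
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Evaluation}

We evaluate TopTerm analytically. Table~\ref{tab} compares it with the earlier algorithms, and the rest of this section compares it with every possible proper learner.

\begin{table}[htb]
\centering
\begin{tabular}{c|c|c|c}
\toprule
Result & Target & Hypothesis & Time\\
\midrule
\cite{jackson} & DNF & not a DNF & $N^{O(1)}$\\
\cite{verbeurgt} & DNF & DNF & $n^{O(\log N)}$\\
\cite{blqt} & tree & tree & $N^{O(\log((\log s)/\eps))}$\\
Theorem~\ref{thm:upper} & DNF & DNF & $N^{O(\log\log N)}$\\
Theorem~\ref{thm:lower} & tree & DNF & $N^{\Omega(\log\log N)}$\\
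\bottomrule
\end{tabular}
\caption{Time under the uniform distribution, with $N=s/\eps$ and factors $\poly(n)$ omitted. The last row assumes ETH.}
\label{tab}
\end{table}

We use ETH in the form that counts clauses. By the sparsification lemma, it is equivalent to the usual form~\cite{ipz}.

\begin{assumption}\label{ass:eth}(Randomized ETH). There is $c_0>0$ such that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{c_0\nu})$.
\end{assumption}

\begin{theorem}\label{thm:lower}(Lower Bound for Proper Learning). Under Assumption~\ref{ass:eth}, there is $\delta>0$ such that no learner achieves \eqref{eq:goal} in time
\begin{equation}
\poly(n)\cdot(s/\eps)^{\delta\log\log(s/\eps)}.
\end{equation}
This holds even if $s=1/\eps=n$ and the target is a decision tree with at most $s$ leaves.
\end{theorem}

The proof turns a formula $\varphi$ with $\nu$ clauses into a learning problem with $\log(s/\eps)=O(\nu/\log\nu)$. A term can afford so few literals because the \textit{choice} of each of its variables carries $\Omega(\log\nu)$ bits of a satisfying assignment. All asymptotics below are for $\nu\to\infty$.

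We first encode assignments robustly, losing only a constant factor in length. The rows and columns of an $M\times M$ grid are called \textit{lines}. An \textit{answer} for a line assigns a symbol to each of its $M$ cells. A choice of answers for a set of lines is \textit{consistent} if every chosen row agrees with every chosen column where they cross.

\begin{lemma}\label{lem:grid}(Grid Encoding). In randomized time $2^{o(\nu)}$, and with probability $1-o(1)$, one can compute $M=\Theta(\nu^{1/4})$, an alphabet $\Gamma$ with $\log|\Gamma|=\Theta(\nu/M^2)$, and a set $\A_\ell\subseteq\Gamma^M$ of valid answers for each line $\ell$, such that:

(a) distinct members of $\A_\ell$ differ in at least $M/2$ cells;

(b) if $\varphi$ is satisfiable, there are consistent valid answers for all $2M$ lines;

(c) if there are consistent valid answers for all but fewer than $M/2$ lines, then $\varphi$ is satisfiable.
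\end{lemma}

The proof, in Section~\ref{app:grid}, uses tensor products of algebraic geometry codes. This technique comes from the constant-rate proof systems of~\cite{bkkms}; see also~\cite{rubinstein}.

We now define the target. Put
\begin{equation}
\begin{gathered}
q=\lfloor M^{1/8}\rfloor,\qquad b=\Big\lceil\frac{20M\log|\Gamma|}{\log q}\Big\rceil,\\
K=2Mb,\qquad t=\lceil\log^3\nu\rceil,\qquad m=tK.
\end{gathered}
\end{equation}
Then $|\A_\ell|\le q^{b/20}$, $K=\Theta(\nu/\log\nu)$ and $m=\Theta(\nu\log^2\nu)$. All the random choices below are independent.

\textit{Pools.} Each line $\ell$ has a pool $X_\ell$ of variables $x_{\ell,\tau,a}$, with $\tau\in[b]$ and $a\in[q]$. Each $\alpha\in\A_\ell$ receives a uniform $\sigma_\alpha\in[q]^b$. It thereby selects the set $V_\alpha=\{x_{\ell,\tau,\sigma_\alpha(\tau)}:\tau\in[b]\}$. We write $x[\alpha]\in\{0,1\}^b$ for the values of these variables, ordered by $\tau$.

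\textit{Tests.} There are $m$ tests. Test $c$ has a uniform pattern $p_c\in\{0,1\}^b$ and a set $S_c$ of lines, which contains each line independently with probability $2M^{-1/4}$. A \textit{view} of $c$ is a consistent choice of valid answers for the lines of $S_c$. The test \textit{passes} on $x$ if it has a view in which, for every answer $\alpha$, the string $x[\alpha]$ differs from $p_c$ in more than $b/5$ positions.

\textit{Tournaments.} The tests are divided into $t$ groups of size $K$. Each pair of tests in a group shares one variable, which names the winner of their game. These variables form the vector $y$. A test is \textit{active} if it wins all its $K-1$ games, as in the sink function of~\cite{cms}. At most $t$ tests are active at once, yet a single literal rules out only one test.

The target is
\begin{equation}\label{eq:target}
f(x,y)=1\iff\text{every active test passes}.
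\end{equation}

\begin{lemma}\label{lem:gap}(Gap in Formula Size). With probability $1-o(1)$, the function $f$ can be constructed and evaluated in time $2^{o(\nu)}$, and:

(a) if $\varphi$ is satisfiable, then $f$ has a decision tree with at most $2^{2K}$ leaves;

(b) otherwise, every DNF with at most $2^\nu$ terms has error greater than $2\cdot2^{-3K}$ on $f$.
\end{lemma}

The lemma is proved in Section~\ref{app:gap}. It gives the lower bound as follows.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Take $s=1/\eps=2^{3K}$ and add irrelevant variables until $n=s$. Lemma~\ref{lem:gap}(b) still holds, since fixing the new variables in the best way increases neither the size nor the error of a DNF. The supposed time bound is
\[
2^{O(K)+6\delta K\log(6K)}\le2^{c_1\delta\nu+o(\nu)}
\]
for an absolute constant $c_1$. Choose $\delta$ with $c_1\delta<\min\{c_0,1\}$.

Run the learner for this many steps, answering its queries by \eqref{eq:target}. Reject if it does not output a DNF. Any DNF that it outputs has at most $2^\nu$ terms. Estimate its error within $\eps/2$, with probability $0.99$, from $2^{O(K)}$ random points. Accept if the estimate is at most $3\eps/2$.

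By Lemma~\ref{lem:gap}, a satisfiable $\varphi$ is accepted with probability at least $0.6$, and an unsatisfiable one with probability at most $0.1$. The total time is $2^{c_1\delta\nu+o(\nu)}$, which contradicts Assumption~\ref{ass:eth}.
\end{IEEEproof}

\section{Conclusion}

DNF formulas can be learned properly, with queries and under the uniform distribution, in time $\poly(n)(s/\eps)^{O(\log\log(s/\eps))}$. Under randomized ETH the exponent is optimal up to a constant factor as a function of $s/\eps$. Both statements also hold for learning decision trees by DNF hypotheses. The lower bound uses inverse-polynomial error, and we have not determined whether $s^{O(\log\log s)}$ can be improved when $\eps$ is a fixed constant.

\section{Appendix}

\subsection{Proof for Theorem~\ref{thm:sep}}\label{app:sep}

Let $\kappa=1/(200w)$ and $\rho=1/\Lambda$, so that $\eta=\kappa\rho$. Let $g$ be $\{0,1\}$-valued with mean $\mu$, and let $\bar\mu\ge\max\{\mu,e^{-\Lambda}\}$. Lemma~\ref{lem:hyper} gives
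\begin{equation}\label{eq:hyper}
\sum_S\rho^{|S|}\hat g(S)^2\le\bar\mu^{2}\,\bar\mu^{-2\rho/(1+\rho)}\le e^2\bar\mu^2\le8\bar\mu^2.
\end{equation}
Let $D$ be an $\eta$-random term, and let $g(D)$ be the mean of $g$ on $D$. Then $g(D)=\sum_S\hat g(S)\chi_S(D)$, where $S$ ranges over the sets of variables fixed by $D$ and $\chi_S(D)=\pm1$ is the corresponding parity. Negating a literal changes the sign of the summands that contain its variable. We have $|S|\kappa^{|S|}\le\kappa$, so orthogonality and \eqref{eq:hyper} yield
\begin{equation}\label{eq:var}
\E\,(g(D)-\mu)^2=\sum_{S\ne\emptyset}\eta^{|S|}\hat g(S)^2\le8\kappa\bar\mu^2
\end{equation}
and
\begin{equation}\label{eq:grad}
\begin{aligned}
\E\sum_{j\in D}\big(g(D^j)-g(D)\big)^2&=4\sum_S|S|\eta^{|S|}\hat g(S)^2\\
&\le32\kappa\bar\mu^2.
\end{aligned}
\end{equation}

The event $C\subseteq B$ has probability $(\eta/2)^{|C|}\ge(\eta/2)^w$. Conditioned on it, $B=C\cup D$, where $D$ is an $\eta$-random term on the variables outside $C$.

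For $i\in C$, let $g$ be $1-f$ restricted to $C^i$. Then $z(B^i)=g(D)$, and we may take $\bar\mu=\mu\ge8\theta$. By \eqref{eq:var} and Chebyshev's inequality,
\[
\Pr[z(B^i)<4\theta]\le\Pr[g(D)<\mu/2]\le32\kappa.
\]

Next let $g$ be $1-f$ restricted to $C$, and take $\bar\mu=\theta$. For $j\in D$ we have $z(B^j)=g(D^j)$. By \eqref{eq:var}, $g(D)>2\theta$ has probability at most $8\kappa$. By \eqref{eq:grad} and Markov's inequality, the probability that $|g(D^j)-g(D)|>\theta$ for some $j\in D$ is at most $32\kappa$.

Thus \eqref{eq:sep} fails with conditional probability at most $(32w+40)\kappa<1/2$.\hfill$\blacksquare$

\subsection{Proof for Theorem~\ref{thm:upper}}\label{app:upper}

The algorithm estimates at most $R(n+w+1)$ zero densities. By Hoeffding's inequality, $O(\theta_0^{-2}\log(R(n+w)))$ queries for each make all the estimates accurate, except with probability $1/20$. Since $R=w^{O(w)}$, the running time is \eqref{eq:time}.

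\textit{The list.} A term $T$ of $f_0$ of width at most $w$ has $z(T)\le2^w\zeta=\theta_0$. Lemma~\ref{lem:prune} gives $C_T\subseteq T$ that is $\theta$-critical for some $\theta\in[\theta_0,\theta_1]$. The event of Theorem~\ref{thm:sep} for $C_T$ fails in all $R$ rounds with probability at most $1/(20s)$. So, except with probability $1/20$, it occurs for each such $T$ in some round. The gap in \eqref{eq:sep} is at least $\theta_0$, which exceeds twice the estimation error. Hence every $C_T$ enters $\L$. It survives line~7 because $z(C_T)\le\theta_1$.

\textit{False positives.} Every surviving term $C$ has $z(C)\le3\theta_1$. Therefore
\[
\Pr[h=1,\ f=0]\le3J\theta_1=\eps/4.
\]

\textit{False negatives.} For a DNF $h'$, let $\beta(h')=\Pr[h'=0,\ f=1]$, and let $\tilde\beta(h')$ be the corresponding fraction of the sample in line~8. At most $(|\L|+1)^J$ formulas consist of at most $J$ terms of $\L$. By Hoeffding's inequality, all of them satisfy $|\beta-\tilde\beta|\le\eps/8$, except with probability $1/20$.

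Let $h^*$ be the disjunction of the terms $C_T$. It has at most $s\le J$ terms and covers every term of $f_0$ of width at most $w$. Hence $\beta(h^*)\le s2^{-w}+\zeta\le\eps/8+\zeta$. Whenever $\Delta=\tilde\beta(h)-\tilde\beta(h^*)$ is positive, adding a suitable term of $h^*$ to $h$ lowers $\tilde\beta(h)$ by at least $\Delta/s$. The greedy step does at least as well. After $J$ steps, $\Delta\le e^{-J/s}\le\eps/8$, and so
\[
\beta(h)\le\beta(h^*)+3\eps/8\le\eps/2+\zeta.
\]
Altogether $\Pr[h\ne f_0]\le3\eps/4+2\zeta\le\eps$, with failure probability at most $3/20$.\hfill$\blacksquare$

\subsection{Proof for Lemma~\ref{lem:grid}}\label{app:grid}

\textit{The code.} Let $\F$ be the field with $1024$ elements. For every $d\ge1$, there is a function field over $\F$ with genus at most $32^d$ and more than $31\cdot32^d$ rational places~\cite{gs}. Choose $M=31\cdot32^d$ in $[\nu^{1/4},32\nu^{1/4}]$. Fix one rational place. Let $\C\subseteq\F^M$ consist of the evaluations, at $M$ other rational places, of the functions with a pole of order at most $M/8$ there and no other pole. Let $\D$ be the span of the coordinatewise products of four words of $\C$. Then:

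$\bullet$ $\C$ contains the all-ones word, so $\C\subseteq\D$;

$\bullet$ $M_0=\dim\C\ge M/8-M/31\ge M/16$, by the Riemann--Roch theorem;

$\bullet$ a nonzero word of $\D$ has at most $M/2$ zeros, since it comes from a function with at most $M/2$ poles.

A linear code with these properties can be found by exhaustive search in time $2^{O(M^2)}=2^{o(\nu)}$. Reorder the coordinates so that the first $M_0$ form an information set of $\C$.

Put $r=\lceil10\nu/M_0^2\rceil$. Let $\C^r$ and $\D^r$ be the sets of words in $(\F^r)^M$ whose $r$ components lie in $\C$ and $\D$, respectively. Let $\Enc:(\F^r)^{M_0}\to\C^r$ be the linear map that extends a word from its first $M_0$ positions. Let $\D^r_0$ consist of the words of $\D^r$ that vanish on those positions.

\textit{The equations.} Divide the clauses evenly among the rows of an $M_0\times M_0$ grid, and assign each variable to a uniformly random column. Cell $(i,j)$ holds a copy of each variable that is assigned to column $j$ and occurs in a clause of row $i$. The expected number of copies in a cell is at most $4\nu/M_0^2$. Since $r=\Theta(\sqrt\nu)$, Chernoff's bound shows that all cells hold at most $r$ copies with probability $1-o(1)$. We regard the contents of a cell as an element of $\F^r$.

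Each clause gives an equation on its row. It says that the product, over the literals of the clause, of the copy minus its satisfying value in $\{0,1\}$ is zero. Each column has linear equations saying that the copies of a variable are equal. This system is solvable over $\F$ if and only if $\varphi$ is satisfiable: in a solution every clause has a literal at its satisfying value, and values outside $\{0,1\}$ can be replaced arbitrarily.

Each line needs at most $rM_0$ equations. After padding with zeros, write those of row $i$ as $P_i=0$ and those of column $j$ as $Q_j=0$. Here $P_i$ and $Q_j$ are polynomial maps of degree at most three from $(\F^r)^{M_0}$ to itself. Define $P_i$ for $M_0<i\le M$ by extending each coefficient, as a function of $i$, to a word of $\C$. Extend $Q_j$ in the same way.

\textit{The answers.} Let $\Gamma=(\F^r)^3$. As $u$ ranges over $(\F^r)^{M_0}$ and $\psi$ over $\D^r_0$, the valid answers are
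\[
\begin{aligned}
&\big(\Enc(u),\ \Enc(P_i(u)),\ \psi\big)&&\text{for row } i,\\
&\big(\Enc(u),\ \psi,\ \Enc(Q_j(u))\big)&&\text{for column } j.
\end{aligned}
\]
They can be listed in time $2^{O(\nu/M)}$. All three parts of an answer lie in $\D^r$, which proves (a).

Consider any $M\times M$ matrix $W$ whose rows and columns lie in $\C^r$. Let $H$ be the matrix whose row $i$ is $\Enc(P_i(W_{i1},\ldots,W_{iM_0}))$. Define $H'$ from the columns of $W$ and the maps $Q_j$ in the same way. Each component of $H_{ij}$ is a linear combination, with weights independent of $i$, of products of one coefficient of $P_i$ and at most three scalar entries of row $i$ of $W$. As a function of $i$, each factor is a word of $\C$. Hence
\begin{equation}\label{eq:cols}
\text{the columns of $H$ and the rows of $H'$ lie in }\D^r.
\end{equation}

For (b), obtain $W$ from a solution of the system by encoding its rows and then its columns. The first $M_0$ rows of $H$ and the first $M_0$ columns of $H'$ vanish. By \eqref{eq:cols}, every line of $(W,H,H')$ is a valid answer.

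For (c), let $I$ and $I'$ be the sets of rows and columns that have answers. Each has more than $M/2$ elements, so a word of $\D^r$ is determined by its values on either set. In particular, $I$ contains an information set $I_0$ of $\C$. Take the first parts of the answers of the rows in $I_0$, and extend every column to a word of $\C^r$. This gives a matrix $W$, whose rows also lie in $\C^r$ by linearity.

By consistency, the first part of the answer of each column in $I'$ agrees with $W$ on $I_0$, and hence everywhere. The first part of the answer of each row in $I$ then agrees with $W$ on $I'$, and hence everywhere. It follows that the second part of the answer of row $i\in I$ is row $i$ of $H$.

For $j\in I'$, the second part of the answer of column $j$ lies in $\D_0^r$ and agrees with column $j$ of $H$ on $I$. By \eqref{eq:cols} the two are equal. Thus each of the first $M_0$ rows of $H$ vanishes on $I'$, and so it vanishes identically. The same argument applies to the first $M_0$ columns of $H'$. The top left $M_0\times M_0$ block of $W$ therefore solves the system, and $\varphi$ is satisfiable.\hfill$\blacksquare$

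\subsection{Proof for Lemma~\ref{lem:gap}}\label{app:gap}

By Chernoff's bound, with probability $1-o(1)$ every $S_c$ has at most $8M^{3/4}$ lines, and any two patterns differ in more than $2b/5$ positions. Assume both. A test then has at most $|\Gamma|^{8M^{7/4}}=2^{o(\nu)}$ choices of answers, so $f$ can be evaluated in time $2^{o(\nu)}$. The table of all $\sigma_\alpha$ has size $2^{O(\nu/M)}$. The pools of the lines of one test contain at most
\begin{equation}\label{eq:pool}
8M^{3/4}bq\le4KM^{-1/8}=o(K/t)
\end{equation}
variables.

\textit{Part (a).} Let $(\alpha_\ell)$ be the answers given by Lemma~\ref{lem:grid}(b). The tree first reads the $K$ variables in the sets $V_{\alpha_\ell}$. Call test $c$ \textit{suspect} if some $x[\alpha_\ell]$ is within distance $b/5$ of $p_c$. Each line makes at most one test suspect, so there are at most $2M$ suspects. Every other test $c$ passes, by the view $(\alpha_\ell)_{\ell\in S_c}$.

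For each suspect, the tree next examines its games until it finds a loss or runs out of games. This has at most $K$ outcomes. At most $t$ suspects are active, and for these the tree reads all the pools of their lines. The value of $f$ is now determined. By \eqref{eq:pool}, the number of leaves is at most $2^K\cdot K^{2M}\cdot2^{o(K)}\le2^{2K}$.

\textit{Part (b).} Let $\varphi$ be unsatisfiable. For a set $U$ of at most $2\nu$ pool variables, define the lists
\[
\L_\ell(U)=\{\alpha\in\A_\ell:|V_\alpha\cap U|>b/5\}.
\]
We say that $U$ \textit{covers} a test if the test has a view whose answers all belong to these lists. A line is \textit{light} if $|U\cap X_\ell|\le16\nu/M$. At most $M/8$ lines are not light.

\textit{Step 1: light lines have short lists.} Let $G=16\nu/(Mb)=O(\log\nu)$ and $L=\lceil\log^2\nu\rceil$. Fix a line $\ell$ and a subset of $X_\ell$ of size at most $Gb$. The size of its intersection with $V_\alpha$ is a sum of independent indicators with mean at most $Gb/q$. It exceeds $b/5$ with probability at most
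\[
(5eG/q)^{b/5}\le q^{-b/10}.
\]
Since $|\A_\ell|\le q^{b/20}$, the probability that this happens for $L$ different answers is at most $q^{-bL/20}=2^{-\Omega(b\log^3\nu)}$. There are at most $2M(bq+1)^{Gb}=2^{O(b\log^2\nu)}$ choices of the line and the subset. So with probability $1-o(1)$, $|\L_\ell(U)|\le L$ for every $U$ and every light $\ell$. Fix values of the $\sigma_\alpha$ with this property.

\textit{Step 2: a fixed $U$ rarely covers a test.} We use a few lines to select one answer from every list, as in the list decoding of tensor codes~\cite{ggr}. Let $S'$ and $S''$ be independent random sets of light lines, with inclusion probabilities $M^{-3/4}$ and $M^{-1/4}$. They can be coupled with $S_c$ so that $S'\cup S''\subseteq S_c$. It thus suffices to bound the probability that $S'\cup S''$ has consistent answers from the lists.

By Lemma~\ref{lem:grid}(a), two distinct answers of a line differ at its crossings with at least $3M/8$ light lines. Except with probability $2ML^2e^{-3M^{1/4}/8}=o(1)$, any two distinct answers in the list of any light line therefore differ at a crossing with a line of $S'$. Also $|S'|\le4M^{1/4}$ with probability $1-o(1)$. Fix $S'$ with both properties.

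There are at most $L^{4M^{1/4}}$ ways to choose answers from the lists for the lines of $S'$. Fix one, and call it $\omega$. Every light line has at most one answer in its list that agrees with $\omega$ at all its crossings with lines of $S'$. Call this the \textit{forced} answer. A \textit{conflict} is either a light line with no forced answer, or a light row and a light column whose forced answers disagree.

Take a maximal family of conflicts that share no lines. Suppose that it has at most $M/8$ members. Remove their lines and all lines that are not light. At most $3M/8$ lines are removed, and the remaining lines have consistent forced answers. This contradicts Lemma~\ref{lem:grid}(c), so the family has more than $M/8$ members. Each member lies in $S''$ with probability at least $M^{-1/2}$, independently of the others.

A consistent choice from the lists that extends $\omega$ must give every line of $S''$ its forced answer. It can exist only if $S''$ contains no conflict. By a union bound over $\omega$, the probability that $U$ covers the test is at most
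\[
o(1)+L^{4M^{1/4}}e^{-\sqrt M/8}\le1/16
\]
for large $\nu$, uniformly in $U$.

\textit{Step 3: every $U$ misses half of the tests.} The sets $S_c$ are independent. Hence a fixed $U$ covers at least $m/2$ tests with probability at most $2^m16^{-m/2}=2^{-m}$. There are $2^{O(\nu\log\nu)}$ sets $U$, and $m=\Theta(\nu\log^2\nu)$. So with probability $1-o(1)$, every $U$ leaves more than $m/2>2\nu$ tests uncovered. Assume that this is so.

\textit{Step 4: counting errors.} Let $h$ be a DNF with at most $2^\nu$ terms. We may assume that its error is at most $1/4$. Some test is active with probability at most $m2^{1-K}\le1/4$, so $\Pr[h=1]\ge1/2$. The terms of width greater than $2\nu$ cover a fraction at most $2^{-\nu}$ of the inputs. The remaining terms thus cover a set $Y$ of density at least $1/4$.

Take $\xi\in Y$ and a term $T$ of $h$, of width at most $2\nu$, that $\xi$ satisfies. Let $U$ be the set of pool variables in $T$. Each tournament literal of $T$ makes exactly one test lose a game. By Step~3, some test $c$ is not covered by $U$ and loses no game fixed by $T$.

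Change $\xi$ outside the variables of $T$ as follows. Let $c$ win all its games. For $\ell\in S_c$, set every variable $x_{\ell,\tau,a}\notin U$ to $p_c(\tau)$. The new point $\xi'$ still satisfies $T$, so $h(\xi')=1$. Every view of $c$ contains an answer $\alpha$ with $|V_\alpha\cap U|\le b/5$, and at $\xi'$ the string $x[\alpha]$ is within distance $b/5$ of $p_c$. Thus $c$ is active and does not pass, so $f(\xi')=0$.

The points $\xi$ and $\xi'$ differ only in the games of $c$ and the pools of $S_c$. By \eqref{eq:pool}, these are at most $2K$ variables, and they depend only on $c$. Each $\xi'$ therefore arises from at most $m2^{2K}$ points of $Y$. We conclude that
\[
\Pr[h\ne f]\ge\frac{1}{4m2^{2K}}>2\cdot2^{-3K}
\]
for large $\nu$.\hfill$\blacksquare$

\end{document}
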